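# The optimal high-accuracy rate of deterministic reweighting for spectrotemporal pursuit

Claude

*Autonomous unpublished manuscript*

Spectrotemporal pursuit computes a maximum a posteriori (MAP) time–frequency decomposition by iteratively reweighted least squares (IRLS), using one pass of a fixed interval smoother per iteration. For the concave log-prior with smoothing constant $\epsilon>0$, Ba, Babadi, Purdon, and Brown proved that the iterates converge, but gave no rate. We determine the rate of their algorithm and the best rate available to any deterministic rule that sees the dictionary only through the smoother. Let $\kappa\epsilon$, with $\kappa\ge4$, bound the normalized objective, at the starting point for the original algorithm and at the optimum otherwise. For every dictionary, $\ell$ passes of the original algorithm reduce the objective error by a factor $\exp(-\ell/(2\kappa^2))$, and this exponent is sharp up to a constant. We construct a rule, using passes with chosen prior variances and means, whose error for Gaussian observations is at most $\epsilon\exp(-c\ell^2/\kappa)$ once $\ell\ge C\sqrt\kappa\log^3\kappa$. The constants are absolute. Conversely, for $\ell+1\le\kappa/100$, every such rule has error at least $\epsilon\kappa^{-20}\exp(-C(\ell+1)^2/\kappa)$ on some model with two windows. For general convex losses with exact inner solves, we obtain linear convergence with $O(\sqrt\kappa\log^2\kappa)$ solves per digit.

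reweighted least squares | Kalman smoothing | group sparsity | superlinear convergence | oracle complexity

Many recordings are well described by a few oscillations whose amplitudes drift over time. Ba et al. (1) turned this description into a Bayesian estimator and computed it by running a Kalman smoother repeatedly, with the state-noise variances revised after each pass. Their convergence theorem concerns the concave one of their two log-priors. It states that the iterates are bounded and converge to the unique MAP estimate. Every pass visits the entire record, so the number of passes is the natural measure of cost.

The theorem leaves three questions open. First, its proof uses compactness and does not bound the number of passes. Second, the variance update comes from the expectation–maximization algorithm, and another update could be much faster. Third, without a lower bound, one cannot tell when further acceleration is impossible. Estimates that depend on the conditioning of the design are of limited help, because the conditioning deteriorates as the record grows and as the frequency grid is refined.

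We answer these questions in terms of one number, the ratio $\kappa$ of the objective to the smoothing constant. The original update needs order $\kappa^2$ passes per digit in the worst case. For Gaussian observations, a different update obtains $D$ digits in $O(\sqrt\kappa\log^3\kappa+\sqrt{\kappa D})$ passes. When $D$ is at least of order $\log^6\kappa$ and at most a small multiple of $\kappa$, no deterministic black-box rule improves this worst-case count by more than a constant factor. The upper bounds assume neither sparsity nor any property of the dictionary.

## Significance

Reweighted smoothing solves a non-Gaussian estimation problem through a sequence of Gaussian ones. For a convex group-sparsity penalty with fixed smoothing, we determine how many Gaussian problems a deterministic black-box method must solve to reach high accuracy. The usual update gains digits in proportion to the number of passes. After an initial phase, the optimal update gains them in proportion to its square.

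### Toy Example

Two identical dictionary columns are enough to slow the original algorithm. Take one observation and $\epsilon=1$, and minimize

$$\tfrac12(y-w_1-w_2)^2+\sqrt{w_1^2+1}+\sqrt{w_2^2+1}.$$

For $\kappa\ge4$, put $P=\kappa/3$, $b=\sqrt{P^2-1}$, and $y=2b+b/P$. The minimizer is $(b,b)$, and the minimum is less than $\kappa$. With $q_k=\sqrt{w_k^2+1}$, the IRLS update is $w_k^+=q_ky/(1+q_1+q_2)$. Therefore

$$\frac{w_1^+-w_2^+}{w_1-w_2}=\frac{y\,(w_1+w_2)}{(1+q_1+q_2)(q_1+q_2)}\longrightarrow\frac{b^2}{P^2}=1-\frac9{\kappa^2}\quad[1]$$

from any positive start with $w_1\ne w_2$. Eventually each additional digit costs order $\kappa^2$ passes.

### Theory: Optimal Reweighting

**The State-Space Model.** As in ref. 1, the data in window $n=1,\dots,N$ are $y_n=F_nx_n+\text{noise}$, where $x_n\in\mathbb R^K$ and $x_0=0$. The matrices $F_n$ are arbitrary. Let $w_k=(x_{n,k}-x_{n-1,k})_{n=1}^N$ collect the increments of component $k$. The map $x\mapsto w$ is a linear bijection. After division by the regularization parameter, the MAP problem for the concave log-prior (equations 6 and 9 of ref. 1) is to minimize

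$$J(w)=L(w)+\sum_{k=1}^Kp_k(w),\qquad p_k(w)=\sqrt{\|w_k\|^2+\epsilon^2}.\quad[2]$$

For Gaussian observations, rescaling $y$ and the $F_n$ gives $L(w)=\frac12\|y-Aw\|^2$, where $Aw=(F_nx_n)_{n=1}^N$. By a *convex loss* we mean any closed proper convex function $L\ge0$.

The function $J$ is coercive and strictly convex. Write $w^*$ for its minimizer and $J^*=J(w^*)$. Throughout, $\kappa\ge4$ is a known number with $J^*\le\kappa\epsilon$. The objective value of any initial guess supplies one. Necessarily $K\le\kappa$.

The Hessian of $p_k$ in $w_k$ is at least $\epsilon^2p_k^{-3}I$. Hence

$$\|w-w^*\|^2\le16\kappa^3\epsilon\,(J(w)-J^*)\qquad\text{whenever }J(w)\le2\kappa\epsilon,\quad[3]$$

so every rate for the objective is also a rate for the estimate. Dividing $w$ and $J$ by $\epsilon$ reduces the problem to $\epsilon=1$. We use these units in the algorithm and in all proofs.

**Passes and Reweighting Rules.** Given variances $q\in(0,\infty)^K$ and a mean $m$ for the increments, one *pass* returns

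$$S(q,m)=\arg\min_w\Big\{L(w)+\sum_k\frac{\|w_k-m_k\|^2}{2q_k}\Big\}\quad[4]$$

and its loss. In the Gaussian case it also returns the fitted values. It is then the fixed interval smoother of ref. 1 with a known drift in the state equation. Write $S(q)=S(q,0)$. The original algorithm is $w^{(\ell+1)}=S(p(w^{(\ell)}))$.

A *black-box rule* knows $y$, $\epsilon$, $\kappa$, and the dimensions, but learns about the $F_n$ only through passes. It may use all earlier answers to choose the next pair $(q,m)$, and it may output any vector. We count passes and assume exact arithmetic.

Our rule works with the $K$-dimensional function

$$\Phi(q)=\min_w\Big\{2L(w)+\sum_k\Big(q_k+\frac{p_k(w)^2}{q_k}\Big)\Big\},\quad[5]$$

which one pass evaluates. This is the usual half-quadratic reformulation (2). It satisfies $2J(S(q))\le\Phi(q)$, and its minimum $\Phi^*=2J^*$ is attained at $q^*=p(w^*)$.

**Link to Acceleration and Cutting Planes.** The rule combines Nesterov's momentum (3) with the center-of-gravity method (4). Recent work on optimization over the $\ell_1$ ball also couples momentum with centers of nested convex sets, using Steiner points (5, 6). We use the mean of a log-concave measure, as in ref. 7. Our count of the cuts adapts the margin analysis of Bayesian classifiers (8, 9), and our averaging step is an accuracy certificate in the sense of ref. 10. Floors on the weights appear in ref. 11.

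The additional idea is to treat the components according to their size. Only $O(\sqrt\kappa)$ components can have variance above $\sqrt\kappa$, so cutting planes can handle them. For the others, the smoothing supplies enough curvature for momentum to work. One measure handles both sets at once, so their costs add rather than multiply. The main difficulty is that a component may look small and yet be large at the optimum. The second condition in Eq. 15 below controls such components.

**An Accelerated IRLS Algorithm.** Operations on vectors in $\mathbb R^K$ are componentwise. Put

$$R=\sqrt\kappa,\qquad\theta=1/R,\qquad r=40\log\kappa,\qquad M=5000\,r^2R.$$

The Laplace density with center $u$ and scale $b$ is $e^{-|z-u|/b}/(2b)$, and KL denotes relative entropy.

**Input:** $\kappa$ and a tolerance $\delta\in(0,1/2]$.

0. Set $a=\kappa\mathbf 1$ and $\Delta=\kappa^2$.

1. Begin a stage with $\eta=\Delta/4$, $\bar q=a$, and no cuts.
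   - If $\eta\ge R$, take floor $f=\mathbf1$, center $0$, and $\mathcal H=\emptyset$.
   - If $\eta<R$, take floor $f=\max(1,a/4)$, center $a$, and $\mathcal H=\{k:a_k>R\}$.

   Put $\mu_k=\min\{\sqrt{\eta Rf_k},Rf_k\}$ and $b_k=\mu_k/(4r)$. Let $\nu$ be the product Laplace measure with the chosen center, scale $b_k$ for $k\notin\mathcal H$, and scale $\kappa b_k$ for $k\in\mathcal H$.

2. Repeat until $\lceil5M\rceil$ cuts have been recorded. Let $z$ be the mean of $\nu$ conditioned on the recorded cuts, and compute
$$c=(1-\theta)\bar q+\theta z,\quad q=\max(c,f),\quad q^+=\max(p(S(q)),f),\quad G=1-(q^+/q)^2.$$
If $\Phi(q^+)\le\Phi(\bar q)-\theta\eta/2$, replace $\bar q$ by $q^+$. Otherwise record the cut $\{z':\langle G,z'-z\rangle\le0\}$, along with $c,q,q^+$, and $G$.

3. Let $\nu_u$ be the product Laplace measure with center $u$ and scales $b_k$, and let $\mathcal D=\{u\ge f:\mathrm{KL}(\nu_u\|\nu)\le M\}$. Index the cuts by $t$. Choose a probability vector $\lambda$ minimizing $\max_{u\in\mathcal D}\sum_t\lambda_t\langle G_t,c_t-u\rangle$. Replace $a$ by $\sum_t\lambda_t\max(q_t^+,q_t/2)$ and $\Delta$ by $\Delta/2$.

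4. If $\Delta>\kappa^{-28}$, return to step 1.

5. Set $\rho=\kappa^{-12}$. While $2\rho^2>\delta$, update $a$ by the inexact Newton step of Lemma 4 and replace $\rho$ by $\rho^{3/2}$.

**Output:** $S(a)$.

The conditional means and the vector $\lambda$ are computed from $K$-dimensional summaries, without access to the record.

**Analysis of the Number of Passes.** Theorem 1 shows that the original algorithm is never slower, in order of magnitude, than it is on the toy example. Theorem 2 shows that, for Gaussian observations, the algorithm above reaches $J-J^*\le\delta\epsilon$ in

$$O\Big(\sqrt\kappa\,\log^3\kappa+\sqrt{\kappa\log(1/\delta)}\Big)\quad[6]$$

passes. Theorem 3 gives the corresponding lower bound. The theorems are stated and proved in the appendices.

### Toy Example Revisited

On the toy example, the original algorithm asymptotically needs order $\kappa^2\log(1/\delta)$ passes. Since $K=2$, the low-dimensional variant in Theorem 2(iii) needs only $O(\log\kappa+\log\log(1/\delta))$. That variant loses its advantage when the two columns are placed among many others. Eq. 6 continues to hold, however many columns are added and however they are correlated, as long as $J^*\le\kappa\epsilon$.

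### Application to Point-Process Observations

The negative point-process log-likelihood of ref. 1 is convex, and it becomes nonnegative after subtraction of its saturated value. Combined with the concave log-prior, it gives an objective of the form of Eq. 2. Theorems 1 and 2(i) therefore apply, provided that each weighted problem in Eq. 4 is solved exactly. They give $O(\kappa^2)$ solves per digit for the original update and $O(\sqrt\kappa\log^2\kappa)$ for the accelerated one.

## Discussion

**The Cost of Reweighted Smoothing.** The theorem of ref. 1 assumes only that $\epsilon>0$. For Gaussian observations, that assumption already determines the worst-case speed of reweighting. The error exponent has order $\ell/\kappa^2$ for the original update. It has order $\ell^2/\kappa$ for the best deterministic black-box rule, throughout the range $C\sqrt\kappa\log^3\kappa\le\ell\le\kappa/100-1$.

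**Alternate Approaches to Convergence Rates.** Chan and Mulet (12) proved linear convergence of the analogous iteration for total variation, and Beck (13) proved a nonasymptotic $O(1/\ell)$ bound for IRLS. Theorem 1 is an explicit and sharp result of this kind, and serves as our baseline. The linear rates in refs. 14 and 15 use decreasing smoothing and require a null space property.

Modified reweighting schemes need no such property, but their cost is polynomial in the inverse relative error $1/\gamma$. Chin et al. (16) treat sums of norms. Ene and Vladu (17) obtain $\tilde O(K^{1/3}\gamma^{-2/3}+\gamma^{-2})$ solves for scalar components, and Manoj and Patel (18) obtain $\tilde O(K^{1/3}\gamma^{-2/3})$, with a refinement in terms of rank, for the maximum of group losses. The $\tilde O(\ell^{-3})$ rates over the $\ell_1$ ball (5, 6) are also polynomial.

At high accuracy, the penalty has condition number of order $\kappa^3$ on the relevant region, so the textbook estimate for accelerated proximal gradient is $\kappa^{3/2}$ steps per digit. Cutting planes use $O(K)$ passes per digit. Interior-point methods use about $\sqrt K$ linear systems per digit (19), but those systems carry a full matrix weight for each component and are not of the form of Eq. 4. To our knowledge, neither Eq. 6 nor the lower bound that matches it was known.

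**Future Work.** The factor $\log^3\kappa$ in Eq. 6 may be removable. We have not analyzed the cost of the $K$-dimensional computations, and a practical version would have to approximate the conditional means, for instance by sampling. The lower bound uses general matrices $F_n$ and does not cover randomized rules. Our results do not address the nonconcave log-prior of ref. 1.

### Appendix: Linear Convergence of the Original Algorithm

**Theorem 1.** Let $L$ be a convex loss, $\epsilon>0$, and $J(w^{(0)})\le\kappa\epsilon$ with $\kappa\ge4$. The original algorithm satisfies

$$J(w^{(\ell)})-J^*\le(1+\kappa^{-2})^{-\ell}\,\big(J(w^{(0)})-J^*\big).$$

For every such $\kappa$, some Gaussian instance and starting point satisfy these hypotheses and have $\liminf_\ell(J(w^{(\ell)})-J^*)^{1/\ell}\ge(1-9\kappa^{-2})^2$.

**Proof.** Put $q=p(w^{(\ell)})$, $w=S(q)$, and $p=p(w)$. By Eq. 5,

$$J(w^{(\ell)})\ge\tfrac12\Phi(q)=J(w)+\sum_k\frac{(q_k-p_k)^2}{2q_k}.\quad[7]$$

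Thus the objective is nonincreasing, and $p_k,q_k^*\le\kappa$.

The unit vectors $(w_k,1)/p_k$ and $(w_k^*,1)/q_k^*$ are at distance at least $|1/p_k-1/q_k^*|$. Hence

$$\langle w_k,w_k^*\rangle+1\le p_kq_k^*-\frac{(p_k-q_k^*)^2}{2p_kq_k^*}.$$

The optimality condition in Eq. 4 is $(-w_k/q_k)_k\in\partial L(w)$. Combining these facts gives

$$J(w)-J^*\le\sum_k\frac1{q_k}\Big[(q_k-p_k)(p_k-q_k^*)-\frac{(p_k-q_k^*)^2}{2p_kq_k^*}\Big]\le\sum_kp_kq_k^*\frac{(q_k-p_k)^2}{2q_k}.$$

By Eq. 7, the right side is at most $\kappa^2(J(w^{(\ell)})-J(w))$. Rearranging proves the contraction. The last assertion follows from Eqs. 1 and 3, with a start near $(b,b)$. ∎

### Appendix: Convergence of the Accelerated Algorithm

**Theorem 2.** Let $\epsilon>0$, $\kappa\ge4$, $J^*\le\kappa\epsilon$, and $0<\delta\le1/2$. A deterministic black-box rule finds $\hat w$ with $J(\hat w)-J^*\le\delta\epsilon$ within the following numbers of passes, where $C$ is an absolute constant.

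(i) For any convex loss, steps 0–3, with stages repeated until $\Delta\le\delta$, use at most $C\sqrt\kappa\,\log^2\kappa\,\log(\kappa/\delta)$ passes. All of them have $m=0$.

(ii) For Gaussian observations, the full algorithm uses at most $C\big(\sqrt\kappa\log^3\kappa+\sqrt{\kappa\log(1/\delta)}\big)$ passes.

(iii) For Gaussian observations, a variant uses at most $CK\log(\kappa\log(1/\delta))$ passes.

We first record some properties of $\Phi$. Write

$$\Phi(q)=\varphi(q)+\sum_k(q_k+1/q_k),\qquad\varphi(q)=\min_w\Big\{2L(w)+\sum_k\|w_k\|^2/q_k\Big\}.$$

The function $\varphi$ is nonnegative and nonincreasing in each coordinate. It is convex because $\|w_k\|^2/q_k$ is jointly convex. In particular,

$$\Phi(q')\le\Phi(q)+\sum_k(q_k'-q_k)\qquad\text{if }q'\ge q.\quad[8]$$

Let $w=S(q)$, $p=p(w)$, and $B(u,q)=\sum_k(u_k-q_k)^2/(u_kq_k^2)$. For every $u>0$,

$$\sum_k\Big(u_k+p_k^2\frac{2q_k-u_k}{q_k^2}\Big)+B(u,q)\le\Phi(u)-2L(w)\le\sum_k\Big(u_k+\frac{p_k^2}{u_k}\Big).\quad[9]$$

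The upper bound follows by inserting $w$ in Eq. 5. For the lower bound, the subgradient inequality gives, for every $w'$,

$$2L(w')+\sum_k\frac{\|w_k'\|^2}{u_k}\ge2L(w)+\sum_k\Big(\frac{\|w_k'\|^2}{u_k}-\frac{2\langle w_k,w_k'-w_k\rangle}{q_k}\Big)\ge2L(w)+\sum_k\|w_k\|^2\frac{2q_k-u_k}{q_k^2}.$$

Now use the identity $1/u_k=(2q_k-u_k)/q_k^2+(u_k-q_k)^2/(u_kq_k^2)$.

The optimality condition for $J$ shows that $S(q^*)=w^*$. Eq. 9 therefore implies

$$\Phi(u)-\Phi^*\ge B(u,q^*).\quad[10]$$

We will also use $q^*\ge\mathbf 1$ and $\sum_kq_k^*\le\kappa$.

**Lemma 1.** In step 2, put $g=q^+/q$ and $E=\sum_kq_k(1-g_k)^2$. For every $u\ge f$,

$$\Phi(u)\ge\Phi(q^+)+E+\langle G,u-c\rangle+B(u,q).\quad[11]$$

**Proof.** Subtract the upper bound of Eq. 9 at $q^+$ from its lower bound at $u$. Apart from $B(u,q)$, component $k$ contributes

$$u_k-q_k^++p_k^2\Big(\frac2{q_k}-\frac{u_k}{q_k^2}-\frac1{q_k^+}\Big).$$

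If $p_k\ne q_k^+$, then $p_k<q_k^+=f_k\le u_k$, and the expression in parentheses is at most $-(q_k-f_k)^2/(f_kq_k^2)\le0$. Replacing $p_k$ by $q_k^+$ can therefore only lower the contribution. After this replacement it equals $G_k(u_k-q_k)+q_k(1-g_k)^2$.

Finally, if $q_k\ne c_k$, then $c_k<q_k=f_k\le q_k^+$, so $G_k\le0$. In all cases $G_k(u_k-q_k)\ge G_k(u_k-c_k)$. ∎

For one-dimensional Laplace laws whose centers differ by $x$, the relative entropy of the law with scale $b$ from the law with scale $b'$ is

$$\log(b'/b)-1+\frac{|x|+be^{-|x|/b}}{b'}.\quad[12]$$

This is convex and coercive in $x$, so $\mathcal D$ is convex and compact. For $b'=b$ it is at most $\min\{x^2/(2b^2),|x|/b\}$. For $b'=\kappa b$ it is at most $\log\kappa+|x|/(\kappa b)$.

**Lemma 2.** Suppose that $\mathcal D\ne\emptyset$, and let $a'$ be the vector produced in step 3. For every $u\in\mathcal D$,

$$\Phi(a')+\sum_ku_k\Big(\frac1{2a_k'}-\frac1{u_k}\Big)_+^2\le\Phi(u)+\eta.\quad[13]$$

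**Proof.** We first show that no $u\in\mathcal D$ satisfies $\langle G_t,c_t-u\rangle\ge\eta$ for all recorded cuts. Suppose that some $u$ does, and consider one cut.

The descent test failed, so Eq. 11 at $\bar q$ gives $\langle G,c-\bar q\rangle>E-\theta\eta/2$. Since $z-c=(R-1)(c-\bar q)$ and $R\ge2$, we obtain

$$\langle G,z-u\rangle>(RE+\eta)/2.$$

In particular, $G\ne0$. We have $|G_k|\le2|1-g_k|+(1-g_k)^2$, $\mu_k^2\le\eta Rq_k$, and $\mu_k\le Rq_k$. Consequently $\|\mu G\|\le2\sqrt{\eta RE}+RE\le2(RE+\eta)$, and

$$\langle G,z-u\rangle>\|\mu G\|/4=r\|bG\|.\quad[14]$$

Let $\xi$ have independent standard Laplace coordinates. For a unit vector $e$,

$$\mathbb E\exp(\langle e,\xi\rangle/2)=\prod_k(1-e_k^2/4)^{-1}\le4/3.$$

By Eq. 14 and Markov's inequality, $u+b\xi$ violates a given cut with probability at most $\frac43e^{-r/2}=\frac43\kappa^{-20}$. For $\kappa\ge4$ we have $\frac43\lceil5M\rceil\kappa^{-20}\le\frac12$. The intersection $\mathcal P$ of the cuts therefore satisfies $\nu_u(\mathcal P)\ge1/2$.

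Grünbaum's inequality for log-concave probability densities (20) states that every half-space containing the mean has probability at least $1/e$. Applying it to each successive conditional measure gives $\nu(\mathcal P)\le(1-1/e)^{5M}$. The data-processing inequality now yields

$$\mathrm{KL}(\nu_u\|\nu)\ge\nu_u(\mathcal P)\log\frac1{\nu(\mathcal P)}-\log2\ge1.1M-\log2>M,$$

contradicting $u\in\mathcal D$.

By the minimax theorem, the vector $\lambda$ of step 3 satisfies $\sum_t\lambda_t\langle G_t,c_t-u\rangle\le\eta$ throughout $\mathcal D$.

For each cut put $\tilde q=\max(q^+,q/2)$. Eq. 8 and the inequality $(1/2-g)_+\le(1-g)^2$ give $\Phi(\tilde q)\le\Phi(q^+)+E$. Also, $B(u,q)=\sum_ku_k(1/q_k-1/u_k)^2$ and $q\le2\tilde q$. Eq. 11 thus implies

$$\Phi(\tilde q)+\sum_ku_k\Big(\frac1{2\tilde q_k}-\frac1{u_k}\Big)_+^2\le\Phi(u)+\langle G,c-u\rangle.$$

The left side is convex in $\tilde q$. Averaging with the weights $\lambda_t$ proves Eq. 13. ∎

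**Lemma 3.** At the start of every stage, $a\ge\mathbf1$ and

$$\Phi(a)-\Phi^*\le\Delta,\qquad\sum_{k:\,q_k^*\ge8a_k}\frac{q_k^*}{a_k^2}\le12\Delta.\quad[15]$$

Every stage has $\mathcal D\neq\emptyset$ and uses $O(\sqrt\kappa\log^2\kappa)$ passes.

**Proof.** Initially $a\ge q^*$. The first inequality follows from Eq. 8 and $K\le\kappa$, and the sum is empty.

Assume Eq. 15 at the start of a stage. We exhibit $u\in\mathcal D$ with

$$u\ge\tfrac34q^*,\qquad\Phi(u)\le\Phi^*+\Delta/4.\quad[16]$$

If $\eta\ge R$, take $u=q^*$. Here $\mu_k=R$, so Eq. 12 bounds the relative entropy by $4r\sum_kq_k^*/R\le4rR\le M$.

If $\eta<R$, take $u=\frac34q^*+\frac14a$. Then $u\ge f$, and convexity gives Eq. 16. In this case $\mu_k=\sqrt{\eta Rf_k}\ge\frac14\sqrt{\Delta Ra_k}$, so

$$t_k:=\frac{|u_k-a_k|}{\mu_k}\le\frac{3|q_k^*-a_k|}{\sqrt{\Delta Ra_k}}.$$

Eq. 10 gives $\sum_k(t_k/q_k^*)^2\le9/R$. Note that $|u_k-a_k|/b_k=4rt_k$. We bound the relative entropy over three classes of components.

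- *Components with $a_k>R$.* There are at most $4R$ of them, because $\sum_ka_k\le\Phi(a)\le2\kappa+4R\le4\kappa$. Each has $t_k\le3\kappa$ and contributes at most $\log\kappa+12r\le13r$. Their total is at most $52rR$.

- *Components with $a_k\le R$ and $q_k^*\le8R$.* For these, $\sum t_k^2\le64R^2\cdot9/R=576R$. Their total is at most $8r^2\cdot576R=4608r^2R$.

- *Components with $a_k\le R$ and $q_k^*>8R$.* These occur in the sum in Eq. 15. Using $\sqrt{Ra_k}\ge a_k$ and the Cauchy–Schwarz inequality,
$$\sum t_k\le\frac3{\sqrt\Delta}\sum\frac{q_k^*}{a_k}\le\frac3{\sqrt\Delta}\Big(\sum q_k^*\Big)^{1/2}\Big(\sum\frac{q_k^*}{a_k^2}\Big)^{1/2}\le11R.$$
Their total is at most $44rR$.

The three totals sum to less than $M$, so $u\in\mathcal D$.

Eqs. 13 and 16 now show that both $\Phi(a')-\Phi^*$ and the sum in Eq. 13 are at most $\Delta/2$. If $q_k^*\ge8a_k'$, then $u_k\ge6a_k'$, and the corresponding summand is at least $u_k/(3a_k')^2\ge q_k^*/(12a_k'^2)$. This proves Eq. 15 for $(a',\Delta/2)$. Also $a'\ge f\ge\mathbf1$.

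The descent test succeeds at most $\Delta/(\theta\eta/2)=8R$ times and fails $\lceil5M\rceil$ times. Each trial uses two passes, and one further pass evaluates $\Phi(a)$. ∎

The last ingredient is an inexact Newton step (21), in which the large components are eliminated before conjugate gradients are applied.

**Lemma 4.** Let the observations be Gaussian, and suppose $\|q-q^*\|\le\rho\le\kappa^{-12}$. Then $O(\min\{K,\sqrt{\kappa\log(1/\rho)}\})$ passes produce $q'$ with $\|q'-q^*\|\le\rho^{3/2}$. Moreover, $J(S(q))-J^*\le2\rho^2$.

**Proof.** *Derivative bounds.* On the ball of radius $\kappa^{-12}$ about $q^*$, we have $0.99q^*\le q\le1.01q^*$. Let $A_k$ be the block of $A$ acting on $w_k$. Then

$$\varphi(q)=y^\top V(q)^{-1}y,\qquad V(q)=I+\sum_kq_kA_kA_k^\top,$$

and $\varphi(q)\le\varphi(q^*)/0.99\le2\kappa/0.99$.

For a direction $h$, put $s=\max_k|h_k|/q_k$. The matrix $\sum_kh_kA_kA_k^\top$ lies between $-sV(q)$ and $sV(q)$. Expanding the inverse gives $|\nabla^3\varphi[h,h,h]|\le6s^3\varphi(q)$. Including the terms $1/q_k$, we obtain $|\nabla^3\Phi[h,h,h]|\le16\kappa\|h\|^3$. A symmetric trilinear form on Euclidean space attains its norm on the diagonal, so $H=\nabla^2\Phi$ is $16\kappa$-Lipschitz on the ball.

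The upper bound in Eq. 9, taken at $q^*$, touches $\Phi$ there. Hence $H(q^*)\preceq2\,\mathrm{diag}(1/q^*)$. With the Lipschitz bound and the convexity of $\varphi$, this gives

$$2\,\mathrm{diag}(q^{-3})\preceq H(q)\preceq4\,\mathrm{diag}(q^{-1}),\qquad\kappa^{-3}I\preceq H(q)\preceq5I\quad[17]$$

on the ball. In particular, $J(S(q))-J^*\le\frac12(\Phi(q)-\Phi^*)\le2\rho^2$.

*Hessian products.* One pass gives $w=S(q)$ and $\nabla\Phi(q)=1-p(w)^2/q^2$. Differentiating the normal equations of Eq. 4 shows that the derivative of $S(q)$ in direction $h$ is

$$\dot w=S(q,m)-w,\qquad m_k=(h_k/q_k)w_k.$$

One further pass therefore gives the exact product

$$(Hh)_k=2p_k(w)^2h_k/q_k^3-2\langle w_k,\dot w_k\rangle/q_k^2.$$

*The step.* Let $h^*=-H^{-1}\nabla\Phi(q)$, $D=\log(1/\rho)$, and $\tau=\sqrt{\kappa/D}$. At most $1.01\kappa/\tau$ components have $q_k>\tau$. Compute their columns of $H$ and eliminate them from the Newton system.

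A product with the resulting Schur complement costs one pass. The Schur complement inherits the diagonal bounds of Eq. 17. After preconditioning by $\mathrm{diag}(q^{-1})$, its condition number is therefore at most $2\tau^2$. The standard conjugate gradient bound shows that $j$ iterations from zero reduce the error in the energy norm by a factor at most $2e^{-\sqrt2j/\tau}$.

Take $j=\lceil2\tau D\rceil$ and back-substitute. The resulting $h$ satisfies $\|h-h^*\|_H\le\rho\|h^*\|_H$, and the cost is $O(\sqrt{\kappa D})$ passes. Alternatively, $K+1$ passes give the whole Newton system and $h=h^*$.

The Lipschitz bound and Eq. 17 give $\|q+h^*-q^*\|\le8\kappa^4\rho^2$, and hence $\|h^*\|\le2\rho$. For $q'=q+h$,

$$\|q'-q^*\|\le8\kappa^4\rho^2+2\sqrt{5\kappa^3}\,\rho^2\le\kappa^6\rho^2\le\rho^{3/2}.\qquad∎$$

**Proof of Theorem 2.** Part (i) follows from Lemma 3 and $2J(S(a))\le\Phi(a)$, because $\Delta$ starts at $\kappa^2$ and halves at each stage.

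For (ii), $O(\log\kappa)$ stages give $\Phi(a)-\Phi^*\le\kappa^{-28}$. Then $a_k\le3\kappa$, and Eq. 10 gives $\|a-q^*\|^2\le3\kappa^3\kappa^{-28}\le\kappa^{-24}$. Lemma 4 applies from this point on. The quantity $\log(1/\rho)$ grows by a factor $3/2$ at each Newton step, and it is at most $\log(1/\delta)$ whenever a step is taken. The costs are thus bounded by a geometric series with sum $O(\sqrt{\kappa\log(1/\delta)})$. At termination the error is at most $2\rho^2\le\delta$.

For (iii), replace steps 0–4 by the center-of-gravity method on $[1,\kappa]^K$. For a convex function on a convex body in $\mathbb R^K$, its best value after $t$ evaluations of the function and its gradient exceeds the minimum by at most $(1-1/e)^{t/K}$ times the range of the function (4). The cube contains $q^*$, and Eq. 9 at $q^*$ gives $0\le\Phi\le3\kappa^2$ on it. Hence $O(K\log\kappa)$ passes reach error $\kappa^{-28}$. The remaining $O(1+\log\log(1/\delta))$ Newton steps cost $K+1$ passes each. ∎

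### Appendix: A Lower Bound for Deterministic Rules

**Theorem 3.** Let $\epsilon>0$, and let the integers $\ell\ge0$ and $K$ satisfy $\ell+1\le\kappa/100$ and $10(\ell+1)\le K\le\kappa/4$. For every deterministic black-box rule using at most $\ell$ passes, there is a Gaussian state-space model with $N=2$, $K$ components, and $J^*\le\kappa\epsilon$ on which the output $\hat w$ satisfies

$$\|\hat w-w^*\|\ge\epsilon\,\kappa^{-8}e^{-560(\ell+1)^2/\kappa},\qquad J(\hat w)-J^*\ge\epsilon\,\kappa^{-20}e^{-1120(\ell+1)^2/\kappa}.$$

The proof uses the resisting oracle and the tridiagonal chain of first-order complexity theory (3, 4). An exact linear solve would ordinarily reveal the whole chain at once. We prevent this by making consecutive links orthogonal in the metric of the current query, while keeping them strongly coupled in the metric of the true Hessian.

**Proof.** Put $n=\ell+1$ and $P=\kappa/(20n)\ge5$. We use $10n$ components. Any others receive zero columns, decouple, and contribute 1 each to $J^*$.

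*Geometry.* Divide the components into two halves of size $5n$, with signs $s_k=1$ and $s_k=-1$. Let $d_1=(1,0)$, $d_2=(1,1)/\sqrt2$, and $X_j(w)=(\langle d_j,w_k\rangle)_k$. Thus $X_1=x_1$ and $X_2=x_2/\sqrt2$, and any functional $\langle e,X_j(w)\rangle$ is an admissible observation row in window $j$. As a vector in $w$-space, this row is $e\otimes d_j$.

Define

$$c_k=\sqrt{(1+s_k/\sqrt2)/2},\qquad o_k=\frac{d_1+s_kd_2}{2c_k},\qquad w_k^\circ=\sqrt{P^2-1}\;o_k.$$

The vector $o_k$ has unit length, $\langle d_1,o_k\rangle=c_k$, $\langle d_2,o_k\rangle=s_kc_k$, and $0.146\le c_k^2\le1$. The gradient of $p_k$ at $w^\circ$ is $w_k^\circ/P=u_{1,k}d_1+u_{2,k}d_2$, where $u_1,u_2$ are constant on each half and $|u_{j,k}|\le1/(2c_k)$.

*Rows and data.* Each window $j$ has two base rows, the normalized indicators $e$ of the two halves, with data $\langle e,X_j(w^\circ)+u_j\rangle$. With these rows alone, the gradient of $J$ vanishes at $w^\circ$.

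There are also $n$ chain rows

$$e_t=v_t-sv_{t-1},\qquad t=1,\dots,n,\qquad v_0=0.$$

Row $t$ lies in window $j(t)$, where $j(t)$ alternates between 1 and 2. The first chain row has datum

$$\rho=\frac{\vartheta}{2\kappa^6},\qquad\text{where }\vartheta=\frac1{20}e^{-14n/P},$$

and the others have datum zero. A zero row equalizes the window lengths if necessary. The data do not depend on the unit vectors $v_t$, which we now choose.

*Answering the queries.* We may assume that the rule makes exactly $\ell$ queries $(q^t,m^t)$. Regard its output as a final query $(q^n,m^n)=(\mathbf1,\hat w)$. At query $t$, consider the $4t$ vectors

$$\mathbf1,\ \ q^t,\ \ X_1(m^t),\ \ X_2(m^t),\qquad v_i,\ \ q^tv_i,\ \ X_1(w^i),\ \ X_2(w^i)\quad(1\le i<t),$$

where $w^i$ is the answer to query $i$. Since $4t<5n$, each half supports a nonzero vector orthogonal to all of them. Scale and add these two vectors to obtain a unit vector $v_t$ with

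$$\sum_ks_kq_k^tv_{t,k}^2=0.\quad[18]$$

Both $v_t$ and $sv_t$ are orthogonal to the whole list. Answer with the minimizer $w^t$ of Eq. 4 for the model consisting of the base rows and $e_1,\dots,e_t$.

We check that every later row vanishes at $w^t$. For $i>t$, both $v_i$ and $sv_i$ are orthogonal to $X_1(w^t)$ and $X_2(w^t)$ by construction. It remains to treat the term $sv_t$ in $e_{t+1}$. The normal equations show that $X_{j(t+1)}(w^t)-X_{j(t+1)}(m^t)$ is a linear combination of

$$q^t,\qquad sq^t,\qquad q^tv_i\ \text{ and }\ sq^tv_i\quad(i<t),\qquad q^tv_t.$$

The vector $sv_t$ is orthogonal to the last of these by Eq. 18. It is orthogonal to the others, and to $X_{j(t+1)}(m^t)$, by construction.

The later rows therefore have zero fitted value and zero residual at $w^t$. Every answer, including its loss and fitted values, is correct for the completed model.

All chain rows vanish at $w^\circ$. Thus $L(w^\circ)\le\sum_k1/(4c_k^2)+\rho^2/2\le20n$, and

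$$J^*\le10nP+20n+K\le\kappa.$$

*The linearized solution.* Let $H$ be the Hessian of $\sum_kp_k$ at $w^\circ$. Its inverse has blocks $PI+(P^3-P)o_ko_k^\top$. Let $\mathbf e$ be the coordinate vector of the first chain observation, and put

$$\zeta=(A^\top A+H)^{-1}A^\top\mathbf e=H^{-1}A^\top\lambda,\qquad(I+AH^{-1}A^\top)\lambda=\mathbf e.$$

Write $U_t=v_t\otimes d_{j(t)}$ and $O_t=(sv_t)\otimes d_{j(t+1)}$, so that chain row $t$ is $U_t-O_{t-1}$.

The blocks of $H^{-1}$ are constant on each half. In the $H^{-1}$ inner product, the pair $U_t,O_t$ is therefore orthogonal to the base rows and to every pair with a different index. With $\omega_t=\sum_kc_k^2v_{t,k}^2$, the remaining inner products are

$$\alpha_t=\langle U_t,H^{-1}U_t\rangle=\langle O_t,H^{-1}O_t\rangle=P+(P^3-P)\omega_t,$$

$$\beta_t=\langle U_t,H^{-1}O_t\rangle=\frac P{\sqrt2}\sum_ks_kv_{t,k}^2+(P^3-P)\omega_t.$$

Since $P\ge5$, we have $P^3/10\le\beta_t\le\alpha_t\le P^3$ and $\alpha_t-\beta_t\le1.71P$.

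The base coordinates of $\lambda$ vanish. Its chain coordinates solve a tridiagonal system with diagonal entries $1+\alpha_t+\alpha_{t-1}$ and off-diagonal entries $-\beta_t$, where $\alpha_0=\beta_0=0$. Set $\lambda_{n+1}=0$, $\phi_0=1$, and $\phi_t=\beta_t(\lambda_t-\lambda_{t+1})$ for $t\ge1$. The system becomes

$$\phi_{t-1}=\phi_t+\chi_t\lambda_t,\qquad\chi_t=1+(\alpha_t-\beta_t)+(\alpha_{t-1}-\beta_{t-1})\in[1,4P].$$

Backward substitution expresses $\lambda_1,\dots,\lambda_n$ and $\phi_0,\dots,\phi_n$ as positive multiples of $\lambda_n$. They are all positive, because $\phi_0=1$.

Put $Y_t=\lambda_t+\phi_t/P^2$. The recursion gives

$$\lambda_t+\phi_{t-1}/P^2\le(1+4/P)Y_t.$$

For $t\ge2$ we also have $\lambda_{t-1}\le\lambda_t+10\phi_{t-1}/P^3$, so $Y_{t-1}\le(1+10/P)(1+4/P)Y_t$. It follows that

$$P^{-2}\le(1+4/P)Y_1\le e^{14n/P}Y_n\le2Pe^{14n/P}\lambda_n.$$

Consequently,

$$\langle U_n,\zeta\rangle=\alpha_n\lambda_n\ge\vartheta.\quad[19]$$

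*The exact solution.* The definition of $\zeta$ gives $\zeta^\top H\zeta=\langle A\zeta,\mathbf e\rangle-\|A\zeta\|^2\le1/4$. Hence $\|\zeta\|^2\le P^3\le\kappa^3$.

Put $\tilde w=w^\circ+\rho\zeta$. The constant and linear terms in $\rho$ cancel in $\nabla J(\tilde w)$. The third derivative of $w_k\mapsto\sqrt{1+\|w_k\|^2}$ has norm at most 2, so

$$\|\nabla J(\tilde w)\|\le\rho^2\|\zeta\|^2\le\rho^2\kappa^3.$$

Every $p_k$ is at most $\kappa$ on the segment from $\tilde w$ to $w^*$. On that segment $\nabla^2J\succeq\kappa^{-3}I$, and therefore $\|\tilde w-w^*\|\le\kappa^6\rho^2=\rho\vartheta/2$.

The unit vector $U_n$ is orthogonal to both $w^\circ$ and $\hat w$. By Eq. 19,

$$\|\hat w-w^*\|\ge\langle U_n,w^*\rangle\ge\frac{\rho\vartheta}2=\frac{e^{-560n^2/\kappa}}{1600\,\kappa^6}\ge\kappa^{-8}e^{-560n^2/\kappa},$$

where we used $\kappa\ge100$. If $J(\hat w)\le2\kappa$, Eq. 3 gives the bound on the objective. Otherwise the objective error exceeds $\kappa$. ∎

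**Corollary.** Let $K\le\kappa/4$ and $\delta\le\kappa^{-40}$. Let $\ell^*$ be the least number of passes with which a deterministic black-box rule guarantees $J(\hat w)-J^*\le\delta\epsilon$ on all Gaussian models with $K$ components and $J^*\le\kappa\epsilon$. Then

$$\ell^*+1\ge\tfrac1{48}\min\Big\{K,\sqrt{\kappa\log(1/\delta)}\Big\}.$$

If also $\log^6\kappa\le\log(1/\delta)\le K^2/\kappa$, then $\ell^*=\Theta\big(\sqrt{\kappa\log(1/\delta)}\big)$, with absolute constants.

**Proof.** If $\ell^*+1>K/25$, the first claim holds. Otherwise Theorem 3 applies and gives

$$1120(\ell^*+1)^2/\kappa\ge\log(1/\delta)-20\log\kappa\ge\tfrac12\log(1/\delta),$$

which again proves it. The second claim follows from the first and Theorem 2(ii). ∎

---

1. Ba D, Babadi B, Purdon PL, Brown EN (2014) Robust spectrotemporal decomposition by iteratively reweighted least squares. *Proc Natl Acad Sci USA* 111(50):E5336–E5345.
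2. Geman D, Reynolds G (1992) Constrained restoration and the recovery of discontinuities. *IEEE Trans Pattern Anal Mach Intell* 14(3):367–383.
3. Nesterov Y (2004) *Introductory Lectures on Convex Optimization* (Kluwer, Boston).
4. Nemirovski AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York).
5. Loginov T, et al. (2026) The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
6. Martínez-Rubio D, Bullins B, Guzmán C, Molina M (2026) Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880. See also Martínez-Rubio D, Guzmán C, arXiv:2609.20701.
7. Bubeck S, Klartag B, Lee YT, Li Y, Sellke M (2020) Chasing nested convex bodies nearly optimally. *Proc SODA*. arXiv:1811.00999.
8. Gilad-Bachrach R, Navot A, Tishby N (2004) Bayes and Tukey meet at the center point. *Proc COLT*.
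9. Langford J, Shawe-Taylor J (2002) PAC-Bayes and margins. *Advances in Neural Information Processing Systems* 15.
10. Nemirovski A, Onn S, Rothblum UG (2010) Accuracy certificates for computational problems with convex structure. *Math Oper Res* 35(1):52–78.
11. Christiano P, Kelner JA, Mądry A, Spielman DA, Teng SH (2011) Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *Proc STOC*.
12. Chan TF, Mulet P (1999) On the convergence of the lagged diffusivity fixed point method in total variation image restoration. *SIAM J Numer Anal* 36(2):354–367.
13. Beck A (2015) On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes. *SIAM J Optim* 25(1):185–209.
14. Daubechies I, DeVore R, Fornasier M, Güntürk CS (2010) Iteratively reweighted least squares minimization for sparse recovery. *Commun Pure Appl Math* 63(1):1–38.
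15. Kümmerle C, Mayrink Verdun C, Stöger D (2021) Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *Advances in Neural Information Processing Systems* 34. arXiv:2012.12250.
16. Chin HH, Mądry A, Miller GL, Peng R (2013) Runtime guarantees for regression problems. *Proc ITCS*. arXiv:1110.1358.
17. Ene A, Vladu A (2019) Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. *Proc ICML*. arXiv:1902.06391.
18. Manoj NS, Patel KK (2026) Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252.
19. Xue G, Ye Y (1997) An efficient algorithm for minimizing a sum of Euclidean norms with applications. *SIAM J Optim* 7(4):1017–1036.
20. Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. *Random Struct Algorithms* 30(3):307–358.
21. Dembo RS, Eisenstat SC, Steihaug T (1982) Inexact Newton methods. *SIAM J Numer Anal* 19(2):400–408.
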